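# Learning Before the Commands Arrive: The Value of Channel Knowledge in Multi-Agent Bandits with Action Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central learner controls $M$ agents that play a $K$-armed bandit. Commands travel over heterogeneous erasure channels, and each agent keeps playing the last action it received. For a single agent, acknowledgments are known not to improve the order of the regret. In this paper, we show that a large fleet behaves differently. For arbitrary erasure probabilities, we determine up to logarithmic factors the time needed to find a near-optimal action and the minimax regret in excess of an oracle that uses the same channels. We treat a learner that receives acknowledgments, one that knows only each agent's erasure probability, and one that does not know which agent has which channel. If agent $m$ has been reached with probability $q_m$, these learners effectively have $\sum_m q_m$, $\sum_m q_m^2$ and $(\sum_m q_m)^2/M$ agents. Their rates coincide for $M\le K$. For $M>K$, each loss of information can cost a factor $(M/K)^{1/4}$ in excess regret, and this exponent is tight. Without acknowledgments, there can also be a wide range of fleet sizes over which adding agents gives no polynomial speedup.

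## I. INTRODUCTION

Bandit learners increasingly act through remote devices, such as medical micro-robots, whose rewards can be observed externally but whose command links are poor. Hanna, Karakas, Yang and Fragouli [1] model this setting with heterogeneous action erasure channels. Their algorithm, BatchSP2, repeats each command until it has almost certainly arrived, and only then uses the agent's rewards.

In a large fleet, this waiting discards a great deal of information. If a million agents each receive a command with probability $10^{-3}$ per round, a thousand commands arrive in the first round. The learner, however, does not know which ones.

In this work, we ask: *how fast can a fleet learn while most of its agents have not yet received any command, and how does the answer depend on what the learner knows about the channels?* Our main contributions are as follows.

- We characterize the minimax identification time and excess regret, up to logarithmic factors, for every vector of erasure probabilities and three levels of channel knowledge (Theorems 1 and 2). At the lowest level, our algorithm uses no channel information.
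- For identical channels with delivery probability $p\le\Delta^2$ and no acknowledgments, reaching accuracy $\Delta$ takes $\tilde\Theta(\Delta^{-2})$ rounds for *every* fleet size between $K\Delta^2/p$ and $K\Delta^4/p^2$. The excess regret contains a term $K^{1/4}M^{3/4}/\sqrt p$ that acknowledgments remove (Corollary 1).
- We find the largest possible gain from acknowledgments, and from knowing which agent has which channel (Corollary 2).
- We show that, for identification, a visibly idle action can replace knowledge of the channels but cannot replace acknowledgments (Theorem 3).

**Related Work.** The multi-agent model is due to [1], which proves regret upper bounds given bounds on each agent's erasure probability. For one agent, the minimax regret is $\tilde\Theta(\sqrt{KT}+K/p)$ when $T\gtrsim K/p$ [2]. Karakas et al. [3] show that acknowledgments leave this order unchanged, and name multiple agents as future work. Best-arm identification through one agent is studied in [4] for erasures and in [5] for general noisy channels. To our knowledge, the separations below and the matching multi-agent bounds are new.

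Several of our ideas come from statistics. Comparing randomly assigned commands, whether or not they are obeyed, is intention-to-treat analysis; see [6], and [7] for bandits with noncompliance. The quadratic loss of information under noncompliance, and weighting by the probability of compliance [8], are classical. Our plateau is analogous to the sparse regime of mixture detection [9], [10], and [11] studies a price of anonymity in distributed detection. Our lower bound must additionally handle adaptive commands and hidden actions with memory. We also use successive elimination [12], testing by betting on random assignments [13], and the averaging argument of [14].

**Paper Organization.** Section II gives the model and Section III the algorithm. Section IV states the matching bounds, Section V compares the three learners, and Section VI concludes. Complete proofs are in the Appendix.

## II. PROBLEM FORMULATION

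### A. Multi-Agent Bandits with Action Erasures

We use the model of [1]. There are $K\ge2$ actions with unknown reward distributions on $[0,1]$, means $\mu_a$, and gaps $\Delta_a=\max_b\mu_b-\mu_a$. In round $t$, the learner sends an action $a_t^{(m)}$ to each agent $m\in[M]$. The command is erased with probability $\epsilon_m=1-p_m$, independently of everything else. We assume that some $p_m$ is positive.

Each agent plays the last action it received. Before its first delivery, it plays an initial action that is drawn uniformly and independently and is hidden from the learner. The learner observes every agent's reward. Rewards are independent given the actions played.

The probability that agent $m$ is reached within $t$ rounds is $q_m(t)=1-\epsilon_m^t$. We write $Q(t)=\sum_m q_m(t)$. Logarithms are natural, $c$ and $C$ are positive universal constants, and $\asymp,\lesssim$ hide only such constants.

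### B. Channel Knowledge

We consider three models, and associate with each an *effective fleet size* $N(t)$.

| Model | What the learner knows | $N(t)$ |
|---|---|---|
| Acknowledged ($\mathsf{ack}$) | every $\epsilon_m$ and, after each round, which commands arrived | $Q(t)$ |
| Labelled ($\mathsf{lab}$) | every $\epsilon_m$ | $\sum_m q_m(t)^2$ |
| Unlabelled ($\mathsf{unl}$) | only the multiset $\{\epsilon_1,\dots,\epsilon_M\}$ | $Q(t)^2/M$ |

The labelled model is the setting of [1]. In the unlabelled model, agent $m$ has channel $\pi(m)$ for an unknown permutation $\pi$, and guarantees must hold for every $\pi$. Note that $N_{\mathsf{unl}}\le N_{\mathsf{lab}}\le N_{\mathsf{ack}}$. We omit the subscript in statements that hold in all three models.

**Observation.** In round $t$, agent $m$ is executing the command of round $s\le t$ with probability $p_m\epsilon_m^{t-s}$, independently of that command. Hence the expected regret of [1], summed over agents, is

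$$R_T=\Big(\frac1K\sum_a\Delta_a\Big)\sum_{m}\sum_{t=1}^T\epsilon_m^t+\mathcal E_T,\qquad \mathcal E_T=\sum_m\sum_{s=1}^T q_m(T-s+1)\,\mathbb E\big[\Delta_{a_s^{(m)}}\big].\tag{1}$$

The first term is the regret of an oracle that always sends the best action, and no policy affects it. The *excess regret* $\mathcal E_T$ is therefore the cost of learning. In the unlabelled model, $q_m$ in (1) becomes $q_{\pi(m)}$.

**Design Objective.** We study two quantities. The *identification time* $\mathcal T(\Delta)$ is the least number of rounds after which some learner, on every instance, outputs an action with gap less than $\Delta$ with probability at least $3/4$. The *minimax excess regret* $\mathcal E_T^\star$ is the infimum over learners of the worst-case value of $\mathcal E_T$.

## III. PROPOSED ALGORITHM

In this section, we introduce Batched Randomized Trials (BatchRT). Two examples motivate its design.

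**Example 1 (waiting).** Let $p_m=K/M$ for all $m$, and let $T=M/K\ge3$ be an integer. BatchSP2 discards the first $\lceil4\log T/\log(1/\epsilon_m)\rceil-1\ge T$ rewards of each agent, so it never eliminates an action. Its worst-case excess regret is of order $M\cdot(M/K)$. We will see that the optimum is $\tilde\Theta(M\cdot(M/K)^{1/4})$.

**Example 2 (averaging).** Suppose instead that we send each agent a random action for $h$ rounds and compare the average rewards of the $K$ groups. If the means are spread out, the agents still playing their initial actions add noise that does not shrink with $h$. Averaging also ignores that a change of mean much larger than $h^{-1/2}$ is visible at a single agent.

BatchRT uses one score for each of these two issues. Given the horizon $T$, let

$$\Lambda=\lceil6\log(2KMT)\rceil,\qquad\delta_h=\sqrt{\Lambda/h}.$$

The learner replaces each reward $r$ by an independent Bernoulli$(r)$ variable, so we may assume that rewards are Bernoulli.

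A *trial with window $h$* at an agent lasts $3h$ rounds:

1. Send a uniformly random active action for $h$ rounds. Let $X$ be the average reward.
2. Draw an independent uniformly random active action $A$ and send it for $2h$ rounds. Let $Y$ be the average of the last $h$ rewards.

Let $D$ indicate that at least one of the first $h$ copies of $A$ arrived. The trial has weight $w=D$ in the acknowledged model, $w=q_m(h)$ in the labelled model, and $w=1$ in the unlabelled model. For each $\theta\in\{0,1/h,\dots,1\}$, define the scores

$$\psi^{\rm cross}_\theta=\mathbf 1\{X\le\theta,\ Y>\theta+2\delta_h\}-\mathbf 1\{X>\theta,\ Y<\theta-2\delta_h\},\qquad \psi^{\rm pool}_\theta=w\cdot\operatorname{clip}\Big(\frac{Y-\theta}{3\delta_h}\Big),$$

where clip is the projection onto $[-1,1]$. The crossing score is almost always zero at an agent that receives nothing. The pooled score accumulates small shifts over many agents. Both are nondecreasing in $Y$.

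> **Algorithm 1: BatchRT**
>
> Start with active set $\mathcal A_0=[K]$. For batch $i=0,1,\dots$, until round $T$:
>
> 1. For $h=1,2,4,\dots,2^i$, run $2^i/h$ consecutive trials with window $h$ at every agent, using independent draws.
> 2. Remove $a\in\mathcal A_i$ if, for some $b\in\mathcal A_i\setminus\{a\}$, window $h$, score $\psi$, and power of two $\lambda\in[\frac1{MT},\frac12]$,
> $$\prod(1+\lambda Z)\ge e^{\Lambda},\qquad Z=\psi\cdot(\mathbf 1\{A=b\}-\mathbf 1\{A=a\}).\tag{2}$$
> The product runs over all trials of the batch with window $h$, at all agents.
> 3. Let $\mathcal A_{i+1}$ be the remaining actions, or $\mathcal A_i$ if none remain.
>
> After round $T$, output any active action.

## IV. REGRET AND IDENTIFICATION ANALYSIS

For an integer $\ell\ge1$, which plays the role of $\Delta^{-2}$, define

$$\tau(\ell)=\begin{cases}K\ell/Q(\ell), & Q(\ell)\le K\quad\text{(search)},\\ \ell, & N(\ell)\le K<Q(\ell)\quad\text{(plateau)},\\ \min\{t\in\mathbb N:\ tN(t)\ge K\ell\}, & N(\ell)>K\quad\text{(pooling)}.\end{cases}\tag{3}$$

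In the search regime, the bottleneck is getting every action played. On the plateau, enough commands arrive, but the learner must wait until single agents reveal their means. In the pooling regime, the fleet answers before any single agent could.

We first show that BatchRT reaches accuracy about $\ell^{-1/2}$ in about $\tau(\ell)$ rounds, and then that no learner is faster.

**Lemma 1.** *With probability at least $1-1/(4MT)$, the following holds for all integers $\ell\ge1$ and $t$ with $2^{17}\Lambda^2\tau(\ell)\le t\le T$. Every action that is active in BatchRT after round $t$ has gap less than $8\sqrt{\Lambda/\ell}$.*

*Proof Sketch.* Since $A$ is random and the scores are monotone, the best action is safe whatever the channels do. For one trial at every agent, the squared signal-to-noise ratio of the crossing score is of order at least $Q(h)/K$ once the gap exceeds $8\delta_h$. For the pooled score, it is of order at least $N(h)\min\{1,\Delta_a^2/\delta_h^2\}/K$. See Appendix A.

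For the lower bound, let $\nu_a$ be the Bernoulli instance in which action $a$ has mean $y_1=(1+\Delta)/2$ and all others have mean $y_0=(1-\Delta)/2$. Write $\Gamma=\log(2KM)$.

**Lemma 2.** *There is a universal $c_0\in(0,1/2]$ with the following property. Let $0<\Delta\le1/8$ and $\ell\Delta^2\le2$, and let $0\le t\le c_0\tau(\ell)/\Gamma$ be an integer. Let $\pi$ be uniformly random if the model is unlabelled and $Q(\ell)>K$, and the identity otherwise. Then, for any actions $\hat a_1,\dots,\hat a_M$ that a learner selects after $t$ rounds, and any $x_1,\dots,x_M\ge0$,*

$$\frac1K\sum_a\mathbb P_{\nu_a}[\hat a_1\ne a]\ge\frac38,\qquad \frac1K\sum_a\mathbb E_{\nu_a}\Big[\sum_m x_{\pi(m)}\mathbf 1\{\hat a_m\ne a\}\Big]\ge\frac1{64}\sum_jx_j.\tag{4}$$

*Proof Sketch.* Outside the search regime, we compare $\nu_a$ with a system in which commands have no effect. Before round $\Delta^{-2}/\Gamma$, the rewards say little about which agents were reached or which channels they have. An agent reached with prior probability $u$ then shifts the predicted reward by about $u\Delta$, and so supplies information of order $u^2\Delta^2$ per round. A second-moment recursion shows that this information is shared among the $K$ alternatives, even for adaptive commands. See Appendix B.

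**Theorem 1.** *In each of the three models, for all erasure probabilities and $0<\Delta\le1/8$, with $\tau=\tau(\lceil\Delta^{-2}\rceil)$,*

$$\frac{c\,\tau}{\log(2KM)}\le\mathcal T(\Delta)\le C\,\tau\log^3(2KM\tau).$$

**Theorem 2.** *In each of the three models, for all erasure probabilities and $T\ge1$,*

$$\frac{c\,\Phi(T)}{\log(2KM)}\le\mathcal E_T^\star\le C\,\Phi(T)\log^{7/2}(2KMT),\qquad\text{where}\quad \Phi(T)=Q(T)\max_{\ell\ge1}\frac{\min\{T,\tau(\ell)\}}{\sqrt\ell}.$$

*Proof Sketch of Theorems 1 and 2.* By the two lemmas, actions with gap about $\ell^{-1/2}$ survive for about $\tau(\ell)$ rounds. By (1), each such round costs about $Q(T)\ell^{-1/2}$. See Appendix C.

BatchRT attains both upper bounds. In the unlabelled model it never uses the erasure probabilities, so knowing their multiset is worth only logarithmic factors.

One might try to manufacture acknowledgments with an easily recognized action. Suppose there is an extra command $\bot$ ("stand still"), and that an agent holding it displays $\bot$ in place of a reward. Initial actions and outputs remain in $[K]$.

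**Theorem 3.** *With the idle command, the bounds of Theorem 1 hold with $\tau=\tau_{\mathsf{lab}}(\lceil\Delta^{-2}\rceil)$ in both the labelled and the unlabelled model.*

*Proof Sketch.* Certifying a command in this way takes two deliveries, first of $\bot$ and then of the command. This has probability about $q_m^2$, which is what the agent already contributes to $N_{\mathsf{lab}}$. See Appendix D.

## V. COMPARISON OF THE THREE MODELS

We first evaluate the rates for identical channels, where labels are irrelevant.

**Corollary 1.** *If $M\ge K$ and $p_m=p$ for all $m$, then*

$$\tau_{\mathsf{ack}}(\ell)\asymp1+\frac{K\ell}M+\frac K{Mp}+\sqrt{\frac{K\ell}{Mp}},\qquad \tau_{\mathsf{lab}}(\ell)\asymp1+\frac{K\ell}M+\frac K{Mp}+\min\Big\{\ell,\Big(\frac{K\ell}{Mp^2}\Big)^{1/3}\Big\}.$$

*If also $T\ge1/p$, then*

$$\Phi_{\mathsf{ack}}\asymp M+\sqrt{KMT}+\frac Kp,\qquad\Phi_{\mathsf{lab}}\asymp M+\sqrt{KMT}+\frac Kp+\frac{K^{1/4}M^{3/4}}{\sqrt p}.$$

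Fix $p\le\Delta^2$ and let $M$ grow. Both learning times fall like $1/M$ until $M\asymp K\Delta^2/p$. With acknowledgments, the time then falls like $M^{-1/2}$. Without them, it stays at $\Delta^{-2}$ until $M\asymp K\Delta^4/p^2$, and afterwards falls like $M^{-1/3}$.

**Corollary 2.** *If $M\le K$, the three models have the same $\tau$ and $\Phi$. If $\rho=M/K>1$, the suprema of the following ratios, over all channels and all $\ell$ or $T$, are as shown up to universal constants.*

| Ratio | Time $\tau$ | Excess regret $\Phi$ |
|---|---|---|
| labelled / acknowledged | $\rho^{1/4}$ | $\rho^{1/4}$ |
| unlabelled / labelled | $\rho^{1/2}$ | $\rho^{1/4}$ |
| unlabelled / acknowledged | $\rho^{1/2}$ | $\rho^{1/4}$ |

Both corollaries are proved in Appendix E. For our two objectives, the single-agent conclusion of [3] thus extends to $M\le K$, and fails once $M/K$ exceeds a polylogarithmic factor.

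The regret separations concern $\mathcal E_T$. In the extremal examples with large $\rho$, the oracle term in (1) is larger still on its own worst instance, so the worst case of $R_T$ hides them.

## VI. CONCLUSION

We determined how fast a fleet can learn over heterogeneous action erasure channels. A large fleet can finish long before its typical agent is reached, at a speed governed by an effective fleet size that depends on the learner's channel knowledge. Randomized trials with monotone scores attain the optimal rates in all three models. Our bounds are worst-case over bandit instances, and we leave the exact logarithmic factors open.

## APPENDIX: MISSING PROOFS

We use two elementary facts, valid for positive integers $x,t,\ell$:

$$\tfrac12\min\{1,xq_m(t)\}\le q_m(xt)\le xq_m(t),\qquad\tau(x\ell)\le x\tau(\ell).\tag{5}$$

The first follows from $q_m(xt)=1-(1-q_m(t))^x$. For the second, note that $\tau(\ell)\le\max\{\ell,K\ell/Q(\ell)\}$, with equality in the search and plateau regimes. Since $Q$ is nondecreasing, this settles those regimes. If $\ell$ is in the pooling regime, then so is $x\ell$, and $x\tau(\ell)N(x\tau(\ell))\ge Kx\ell$.

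### A. Proof of Lemma 1

Fix a best action $a^\star$, a batch $i$ that ends by round $T$, and a window $h\le2^i$. Condition on everything before the batch, including hidden variables. Put

$$k=|\mathcal A_i|,\qquad n=2^i/h,\qquad\delta=\delta_h,\qquad\eta=2e^{-2\Lambda}\le1/(4MT).$$

By Hoeffding's inequality, an average of $h$ rewards of one action is within $\delta$ of its mean except with probability $\eta$.

Within the batch, commands do not depend on observations, so the agents evolve independently. Order the $Mn$ trials with window $h$ by starting time and then by agent. Expectations for a trial are conditional on everything before it starts and on the earlier trials in this order.

Generate each reward in the last $2h$ rounds of a trial as $\mathbf 1\{U\le\text{mean of the action played}\}$, with a fresh uniform $U$. Let $Y(x)$ and $\psi(x)$ be the values that would result if $A$ had mean $x$. These random functions are nondecreasing in $x$ and independent of $A$. Therefore

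$$\mathbb E Z=\tfrac1k\mathbb E[\psi(\mu_b)-\psi(\mu_a)],\qquad\mathbb EZ^2=\tfrac1k\mathbb E[\psi(\mu_a)^2+\psi(\mu_b)^2].\tag{6}$$

**Step A: the best action is safe.** If $a=a^\star$, then $\mathbb EZ\le0$, so the product in (2) has expectation at most 1. Each test removes $a^\star$ with probability at most $e^{-\Lambda}$.

**Step B: a criterion for removal.** Suppose the trials have deterministic lower bounds on $\mathbb EZ$ with sum $S>0$, and deterministic upper bounds on $\mathbb EZ^2$ with sum $V\ge S$. Suppose also that $S^2/V\ge32\Lambda$.

Since $S\le MT$, the interval $[S/(8V),S/(4V)]$ lies in $[1/(MT),1/2]$. Choose a power of two $\lambda$ in it. Using $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, and conditioning successively,

$$\mathbb E\prod(1+\lambda Z)^{-1}\le e^{-\lambda S+2\lambda^2V}\le e^{-S^2/(16V)}\le e^{-2\Lambda}.\tag{7}$$

By Markov's inequality, (2) holds except with probability $e^{-\Lambda}$.

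**Step C: the two scores.** Let $a$ and $b=a^\star$ be active. We show that Step B applies under either of the following conditions:

- (i) $\Delta_a\ge8\delta$ and $nQ(h)\ge2^{12}K\Lambda$;
- (ii) $nN(h)\min\{1,\Delta_a^2/\delta^2\}\ge2^{12}K\Lambda$.

Under (i), use the crossing score with a grid point $\theta\in(\mu_a+3\delta,\mu_b-3\delta)$. Such a point exists because $1/h\le\delta$. Given $D=1$, with probability at least $1-2\eta\ge1/2$ we have $Y(\mu_b)>\theta+2\delta$ and $Y(\mu_a)<\theta-2\delta$. In that case $\psi(\mu_b)-\psi(\mu_a)=1$, whatever the value of $X$. The difference is always nonnegative, so $\mathbb EZ\ge q_m(h)/(2k)$.

A nonzero crossing score requires $|X-Y|>2\delta$. If nothing is delivered during the trial, this has probability at most $2\eta$. Hence $\mathbb EZ^2\le\frac2k(3q_m(h)+2\eta)$. Condition (i) gives $Q(h)\ge1/T\ge2M\eta$. Thus

$$S=\frac{nQ(h)}{2k}\le V\le\frac{8nQ(h)}k,\qquad\frac{S^2}V\ge\frac{nQ(h)}{32k}\ge32\Lambda.$$

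Under (ii), let $g=\min\{\Delta_a,\delta\}$. The condition implies $g^2\ge\delta^2/(nM)\ge1/(MT)$, so $g\ge4\eta$. Use the pooled score with $|\theta-\mu_a|\le\delta$.

Given any erasures with $D=1$, and for $x\in\{\mu_a,\mu_a+g\}$, the variable $Y(x)$ has mean $x$ and is clipped with probability at most $\eta$. Clipping therefore changes the mean of $(Y(x)-\theta)/(3\delta)$ by at most $\eta/(3\delta)$. Monotonicity and (6) give

$$\mathbb EZ\ge\mathbb E[wD]\,\frac{g-2\eta}{3\delta k}\ge\mathbb E[wD]\,\frac g{6\delta k},\qquad\mathbb EZ^2\le\frac{2\,\mathbb E[w^2]}k.\tag{8}$$

The pair $(\sum_m\mathbb E[wD],\sum_m\mathbb E[w^2])$ equals $(Q,Q)$, $(N_{\mathsf{lab}},N_{\mathsf{lab}})$ and $(Q,M)$ in the three models, with all functions evaluated at $h$. In each case $S\le V$ and

$$\frac{S^2}V=\frac{nN(h)g^2}{72\,\delta^2k}\ge32\Lambda.$$

**Step D: conclusion.** Over all batches, Step A involves at most $4KMT^4$ tests and Step C at most $2KT^2$. The total failure probability is at most $6KMT^4e^{-\Lambda}\le1/(4MT)$. Assume that no failure occurs.

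Write $\tau=\tau(\ell)$, and let $i$ be the first index with $2^i\ge2^{13}\Lambda\tau$. Then $2^i\le T$, so $i+1\le\Lambda$. Batch $i$ ends by round $6(i+1)2^i\le2^{17}\Lambda^2\tau\le t$. Consider an action with $\Delta_a\ge8\sqrt{\Lambda/\ell}$.

In the search and plateau regimes, take the power of two $h\in[\ell,2\ell)$. Then $h\le2^i$, $\Delta_a\ge8\delta_h$, and $nQ(h)\ge2^iQ(\ell)/(2\ell)\ge2^{12}K\Lambda$. So (i) holds.

In the pooling regime, take the power of two $h\in[\tau,2\tau)$. Since $\tau\le\ell$, the left side of (ii) equals

$$2^iN(h)\min\{1/h,\Delta_a^2/\Lambda\}\ge2^iN(\tau)/(2\ell)\ge2^{12}K\Lambda.$$

In both cases, $a$ is inactive after batch $i$. ∎

### B. Proof of Lemma 2

Let $B_m$ indicate that the initial action of agent $m$ is the best one. Under every $\nu_a$, the $B_m$ are independent Bernoulli$(1/K)$ variables. The *transcript* consists of the learner's random seed, the $B_m$, and the observations of the first $t$ rounds. Commands are functions of the earlier transcript. Let $P_a$ be its law under $\nu_a$.

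We will construct a law $P_0$ such that

$$\frac1K\sum_a\mathrm{TV}(P_0,P_a)\le\frac18.\tag{9}$$

Since $\frac1K\sum_aP_0[\hat a_m\ne a]\ge1/2$, this gives the first inequality in (4). It also gives the second when $\pi$ is the identity. Random $\pi$ is handled in Step D below. The lemma is immediate for $t=0$, so assume $t\ge1$.

The $\chi^2$-divergence between Bernoulli$(y_0)$ and Bernoulli$(y_1)$, in either order, is $\sigma^2=4\Delta^2/(1-\Delta^2)\le5\Delta^2$. It also bounds their KL divergence. We use twice the following fact: if laws $P$ and $P'$ agree on all outcomes outside an event $E$, then $\mathrm{TV}(P,P')\le P'(E)$, and so

$$\mathrm{TV}(P_0,P)\le2\,\mathrm{TV}(P_0,P')+P_0(E).\tag{10}$$

**Case 1: $Q(\ell)\le K$.** Add all delivery indicators to the transcript. Under $P_0$, agent $m$ has mean $y_{B_m}$ before its first delivery and mean $y_0$ from then on.

Call $m$ *slow* if $p_m\ell\le1$, and *fast* otherwise. Let $F$ be the number of fast agents. By (5) and $t\le c_0K\ell/Q(\ell)$,

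$$t\sum_{m\text{ slow}}p_m\le2c_0K,\qquad tF\le2c_0K\ell.$$

Under $P_a'$, let fast agents behave as under $P_a$ and slow agents as under $P_0$. Each fast agent holds one action at a time, so the chain rule gives

$$\sum_a\mathrm{KL}(P_0\|P_a')\le\sigma^2tF\le20c_0K.$$

The laws $P_a$ and $P_a'$ agree outside the event $E_a$ that $a$ is delivered to a slow agent, and $\sum_aP_0(E_a)\le2c_0K$. By (10) and the inequalities of Pinsker and Jensen, the left side of (9) is at most $2\sqrt{10c_0}+2c_0$. This proves (9) for small $c_0$.

**Case 2: $Q(\ell)>K$.** Here $\tau=\tau(\ell)\le\ell$, and

$$t\Delta^2\le2c_0/\Gamma,\qquad tN(t)\Delta^2\le4c_0K.\tag{11}$$

On the plateau, the second bound holds because $N(t)\le K$. In the pooling regime, it follows from $t\le2c_0(\tau-1)$ and $(\tau-1)N(\tau-1)<K\ell$.

Under $P_0$, let all rewards of agent $m$ be independent Bernoulli$(y_{B_m})$ variables. For a delivery pattern $\xi\in\{0,1\}^t$, let $I^a_{m,s}(\xi)$ indicate that the mean of agent $m$ in round $s$ would differ from $y_{B_m}$ under $\nu_a$, given $\xi$ and the commands sent. It is determined by the transcript before round $s$, and

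$$I^a_{m,s}(0)=0,\qquad\sum_aI^a_{m,s}(\xi)\le1+KB_m,\qquad\mathbb E_0[1+KB_m]=2.\tag{12}$$

In the acknowledged model, let $P_0$ generate acknowledgments with their usual law, independently of the rewards and the $B_m$. The chain rule, (11) and (12) give $\sum_a\mathrm{KL}(P_0\|P_a)\le2\sigma^2tQ(t)\le40c_0K$. This proves (9) for small $c_0$. It remains to treat the other two models.

**Step A: likelihood ratios.** Reveal the rewards one at a time, ordered by round and then by agent. Let $1+z_{m,s}$ be the likelihood ratio of Bernoulli$(y_{1-B_m})$ to Bernoulli$(y_{B_m})$ at reward $(m,s)$. Under $P_0$, the variable $z_{m,s}$ is conditionally centered with variance $\sigma^2$, and $|z_{m,s}|\le3\Delta<1/2$. Define

$$L^a_{m,s}(\xi)=\prod_{r\le s}\big(1+I^a_{m,r}(\xi)z_{m,r}\big),\qquad W^a_{m,j,s}=\langle L^a_{m,s}\rangle_j,$$

where $\langle\cdot\rangle_j$ averages over a pattern $\xi$ drawn from channel $j$, with the transcript fixed. Given $\pi$, the agents' patterns are independent. The likelihood ratio of a prefix containing $s_m$ rewards of each agent $m$ is therefore

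$$\prod_mW^a_{m,\pi(m),s_m}.\tag{13}$$

Fix $m$ and $\xi$, and let $v_s=\mathbb E_0\sum_a(L^a_{m,s}(\xi)-1)^2$. Orthogonality of martingale increments, the bound $L^2\le2+2(L-1)^2$, and (12) give

$$v_s-v_{s-1}=\sigma^2\,\mathbb E_0\sum_aI^a_{m,s}(L^a_{m,s-1})^2\le2\sigma^2(2+v_{s-1}).$$

For small $c_0$ we have $2\sigma^2t\le1$, so $v_t\le2(e^{2\sigma^2t}-1)\le8\sigma^2t$. Summing the equality over $s$ yields

$$\sum_{s\le t}\sum_a\mathbb E_0\big[I^a_{m,s}(\xi)L^a_{m,s-1}(\xi)^2\big]\le8t\,\mathbf 1\{\xi\ne0\}.\tag{14}$$

**Step B: the labels stay hidden.** Call a prefix *regular* if every $W^a_{m,j,s}$ that it determines lies in $[1/2,2]$. Let $G$ be the event that the whole transcript is regular.

For fixed $a,m,j$, we have $W_s=W_{s-1}(1+\beta_sz_{m,s})$, where $\beta_s=\langle I^a_{m,s}L^a_{m,s-1}\rangle_j/W_{s-1}\in[0,1]$ is predictable. Thus $\log W_s$ differs from the martingale $\sum_{r\le s}\beta_rz_{m,r}$ by at most $9t\Delta^2\le1/6$, for small $c_0$. Since $1/2+1/6<\log2$, the maximal Azuma–Hoeffding inequality and a union bound give

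$$P_0(G^c)\le2KM^2\exp\Big(-\frac1{72t\Delta^2}\Big)\le(2KM)^{2-1/(144c_0)}.\tag{15}$$

In the unlabelled model, the posterior of $\pi$ is proportional to (13). Exchanging channels $j$ and $j'$ is a bijection from $\{\pi(m)=j\}$ to $\{\pi(m)=j'\}$. On a regular prefix, it changes two factors of (13), each by a factor of at most 4. Hence, on every regular prefix,

$$\frac1{16M}\le\mathbb P_{\nu_a}[\pi(m)=j\mid\text{prefix}]\le\frac{16}M.\tag{16}$$

**Step C: information per reward.** Given the preceding prefix, reward $(m,s)$ has density $1+\gamma^a_{m,s}z_{m,s}$ under $P_a$ relative to $P_0$, where

$$\gamma^a_{m,s}=\sum_j\mathbb P_{\nu_a}[\pi(m)=j\mid\text{prefix}]\;\frac{\langle I^a_{m,s}L^a_{m,s-1}\rangle_j}{W^a_{m,j,s-1}}\in[0,1].$$

Let $\langle\cdot\rangle_{(m)}$ be the prior average over the pattern of agent $m$. It is $\langle\cdot\rangle_m$ in the labelled model and $\frac1M\sum_j\langle\cdot\rangle_j$ in the unlabelled model. Put $u_m=\langle\mathbf 1\{\xi\ne0\}\rangle_{(m)}$. This equals $q_m(t)$ or $Q(t)/M$, respectively, so $\sum_mu_m^2=N(t)$ in both models.

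On a regular prefix, (16) and the Cauchy–Schwarz inequality give

$$(\gamma^a_{m,s})^2\le2^{10}\langle I^a_{m,s}L^a_{m,s-1}\rangle_{(m)}^2\le2^{10}u_m\big\langle I^a_{m,s}(L^a_{m,s-1})^2\big\rangle_{(m)}.$$

Let $P_a'$ use the conditional laws of $P_a$ while the prefix is regular, and those of $P_0$ afterwards. We have $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. The chain rule, (14) and (11) now give

$$\sum_a\mathrm{KL}(P_0\|P_a')\le\sigma^2\sum_{a,m,s}\mathbb E_0\big[(\gamma^a_{m,s})^2\mathbf 1\{\text{prefix regular}\}\big]\le2^{13}\sigma^2tN(t)\le2^{18}c_0K.\tag{17}$$

The laws $P_a$ and $P_a'$ agree on $G$. By (10), (15), (17) and Pinsker's inequality, a sufficiently small universal $c_0$ gives both (9) and $P_0(G^c)\le1/8$.

**Step D: random labels.** On $G$, inequality (16) gives $\mathbb E_{\nu_a}[x_{\pi(m)}\mid\text{transcript}]\ge\sum_jx_j/(16M)$. Moreover, by (9),

$$\frac1K\sum_aP_a[\hat a_m\ne a,\ G]\ge\frac12-\frac18-\frac18=\frac14.$$

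Multiplying these bounds and summing over $m$ proves the second inequality in (4). ∎

### C. Proofs of Theorems 1 and 2

*Theorem 1.* For the lower bound, apply Lemma 2 with $\ell=\lceil\Delta^{-2}\rceil$. After any $t\le c_0\tau/\Gamma$ rounds, some instance and permutation have error probability at least $3/8>1/4$.

For the upper bound, apply Lemma 1 with $\ell=64\Lambda\lceil\Delta^{-2}\rceil$. By (5), it suffices that $T\ge2^{23}\Lambda^3\tau$. This holds for $T=\lceil C\tau\log^3(2KM\tau)\rceil$ with $C$ large. ∎

*Theorem 2, lower bound.* Fix $\ell$. Take $\Delta=1/(8\sqrt\ell)$ and $t=\lfloor\min\{c_0\tau(\ell)/\Gamma,(T-1)/2\}\rfloor$. The commands of each round $s\le t+1$ are determined by the first $t$ rounds and the seed. For these $s$, (5) gives $q_j(T-s+1)\ge q_j(T)/2$.

Apply (4) with $x_j=q_j(T)$ to each such round. By (1), the excess regret averaged over $a$ and $\pi$ is at least

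$$\frac{(t+1)\,\Delta\,Q(T)}{128}\ge\frac{c_0}{2^{10}\,\Gamma}\,Q(T)\,\frac{\min\{T,\tau(\ell)\}}{\sqrt\ell}.$$

Maximizing over $\ell$ gives the claim.

*Theorem 2, upper bound.* Let $\phi=\Phi(T)/Q(T)\ge1$, and work on the event of Lemma 1. Suppose an action with gap $\Delta>0$ is active in round $t$. Take $\ell=\lceil64\Lambda/\Delta^2\rceil\le65\Lambda/\Delta^2$. The lemma forces $t-1<2^{17}\Lambda^2\tau(\ell)$, so

$$t\le2^{18}\Lambda^2\min\{T,\tau(\ell)\}\le2^{18}\Lambda^2\phi\sqrt\ell.$$

Hence $\Delta\le C\Lambda^{5/2}\phi/t$. Including the failure event, (1) gives

$$\mathcal E_T\le Q(T)\sum_{t=1}^T\Big(\frac{C\Lambda^{5/2}\phi}t+\frac1{4MT}\Big)\lesssim\Lambda^{7/2}\Phi(T).\qquad∎$$

### D. Proof of Theorem 3

It suffices to prove the upper bound in the unlabelled model and the lower bound in the labelled model.

*Upper bound.* Send $\bot$ in the first window of each trial, and count an observed $\bot$ as reward 0. Set $w=1$ if the agent displays $\bot$ in round $h$ of the trial but not in round $2h$, and $w=0$ otherwise. This weight depends only on the erasures and on the command held at the start of the trial. Thus (6), (8) and the analysis of the crossing score are unchanged.

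Conditionally on the past, $\mathbb E[wD]=\mathbb E[w^2]=\omega$ for some $\omega\ge q_m(h)^2$. By (8), a trial contributes at most

$$\frac\omega k\Big(-\frac{\lambda g}{6\delta}+4\lambda^2\Big)$$

to the exponent in (7). The value of $\lambda$ chosen for the labelled model satisfies $\lambda\le g/(48\delta)$, which makes the bracket negative. We may therefore replace $\omega$ by $q_m(h)^2$, which gives exactly the labelled bound. Lemma 1, and hence the upper bound of Theorem 1, holds with $\tau_{\mathsf{lab}}$.

*Lower bound.* We adapt Appendix B. Case 1 is unchanged, provided all the laws display $\bot$ whenever the agent holds it.

In Case 2, give agent $m$ two independent patterns $\xi_m$ and $\xi'_m$ from its channel. Use $\xi_m$ for ordinary commands sent before the first delivery of $\bot$, and $\xi'_m$ for all other commands. The choice is made before the current erasure is drawn, so the system has its original law.

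Add $\xi'_m$ to the start of the transcript. The transcript then determines, predictably, the round $\zeta_m$ in which $\bot$ first arrives and the command held in every round $s\ge\zeta_m$. Under $P_0$, the agent displays $\bot$ when it holds it, and a Bernoulli$(y_{B_m})$ reward otherwise. Set $z_{m,s}=0$ when $\bot$ is displayed.

For $s<\zeta_m$, define $I^a_{m,s}(\xi)$ as before, treating the $\bot$ commands as erased. For $s\ge\zeta_m$, set it to zero. These later rounds multiply (13) by a factor that does not involve the hidden patterns. Steps A–C therefore apply unchanged to rewards with $s<\zeta_m$.

For $s\ge\zeta_m$, we have $\gamma^a_{m,s}\in\{0,1\}$ and $\sum_a\gamma^a_{m,s}\le1+KB_m$. These coefficients vanish unless $\xi'_m$ contains at least two deliveries, which has probability at most $q_m(t)^2$, independently of $B_m$. The later rounds thus add at most $2\sigma^2tN_{\mathsf{lab}}(t)$ to (17). After decreasing $c_0$, (9) still holds, and the lower bound follows. ∎

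### E. Proofs of Corollaries 1 and 2

*Corollary 1.* By (5), $q_m(t)\asymp\min\{1,pt\}$. Hence $J:=K\ell/M+K/(Mp)\asymp K\ell/Q(\ell)$.

In the search regime, $\tau\asymp J$ and $\tau\ge\ell$. The other terms in both formulas are at most $\ell+J$.

The plateau does not occur in the acknowledged model. On the labelled plateau, $J\lesssim\ell$, while $N(\ell)\le K$ gives $K\ell/M+(K\ell/(Mp^2))^{1/3}\gtrsim\ell$. The formula is therefore of order $\ell$.

In the pooling regime, solving (3) gives

$$\tau\asymp1+K\ell/M+\big(K\ell/(Mp^d)\big)^{1/(d+1)},$$

with $d=1$ for acknowledged and $d=2$ for labelled channels. Here $\tau\le\ell$ and $K\le N(\tau)\le Mp\tau$. So neither taking the minimum with $\ell$ nor adding $K/(Mp)$ changes the order.

For $T\ge1/p$, we have $Q(T)\asymp M$, and the maximum defining $\Phi$ can be taken term by term up to constants. The first three terms contribute $1$, $\sqrt{KT/M}$ and $K/(Mp)$. The last acknowledged term contributes at most $\sqrt{K/(Mp)}\le\sqrt{KT/M}$.

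The last labelled term contributes at most $\sqrt{\ell_0}$, where $\ell_0=\sqrt{K/M}/p\le T$. If $\ell_0\ge1$, this is attained up to a constant at $\ell=\lfloor\ell_0\rfloor$. Otherwise it is absorbed by the first term. Multiplying by $M$ gives the result. ∎

*Corollary 2.* When $Q(\ell)\le K$, the three values of $\tau(\ell)$ agree. This covers $M\le K$. When $Q(\ell)>K$,

$$\tau(\ell)=\min\big\{\ell,\ \min\{t:tN(t)\ge K\ell\}\big\}.\tag{18}$$

In particular, $\tau_{\mathsf{ack}}\le\tau_{\mathsf{lab}}\le\tau_{\mathsf{unl}}$.

**Upper bounds.** Let $r=\lceil\sqrt\rho\rceil$. We claim that

$$\tau_{\mathsf{unl}}(\ell)\le\max\{\tau_{\mathsf{ack}}(\ell),\tau_{\mathsf{ack}}(r\ell)\}.$$

By (18), we may assume $Q(\ell)>K$ and $t=\tau_{\mathsf{ack}}(r\ell)<\ell$. Then $tQ(t)\ge Kr\ell$ and $Q(t)>Kr$. So $tQ(t)^2/M\ge K\ell$, which proves the claim. With (5), it gives $\tau_{\mathsf{unl}}\le r\,\tau_{\mathsf{ack}}$ and $\Phi_{\mathsf{unl}}\le\sqrt r\,\Phi_{\mathsf{ack}}$. This bounds five entries of the table.

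For the sixth, let $x=\lceil8\rho^{1/4}\rceil$ and $t=\tau_{\mathsf{ack}}(\ell)$. We show that $\tau_{\mathsf{lab}}(\ell)\le xt$. We may assume $Q(\ell)>K$ and $xt<\ell$, so that $Q(t)>Kx$. Either the agents with $xq_m(t)\ge1$ or the remaining agents supply at least half of $Q(t)$. By (5), and Cauchy–Schwarz in the second case,

$$N_{\mathsf{lab}}(xt)\ge\frac14\sum_m\min\{1,xq_m(t)\}^2\ge\min\Big\{\frac{Q(t)}8,\frac{x^2Q(t)^2}{16M}\Big\}\ge\frac{Q(t)}x.$$

Thus $xtN_{\mathsf{lab}}(xt)\ge K\ell$, as required.

**Tightness.** Take $\ell=64\lceil\sqrt\rho\rceil$ and $T=\lceil\rho\rceil$. For identical channels with $p=1/\rho$, Corollary 1 gives

$$\tau_{\mathsf{ack}}\asymp\rho^{1/4},\qquad\tau_{\mathsf{lab}}\asymp\rho^{1/2},\qquad\Phi_{\mathsf{ack}}\asymp M,\qquad\Phi_{\mathsf{lab}}\asymp M\rho^{1/4}.$$

This attains the first row.

For the other rows, let $F=\lceil\sqrt{KM}\rceil$ channels be perfect, and let the rest erase everything. Then $N_{\mathsf{ack}}=N_{\mathsf{lab}}=F$ and $N_{\mathsf{unl}}\asymp K$. For every $\ell'$, we get $\tau_{\mathsf{ack}}(\ell')=\tau_{\mathsf{lab}}(\ell')=\lceil K\ell'/F\rceil$ and $\tau_{\mathsf{unl}}(\ell')\asymp\ell'$. Hence

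$$\Phi_{\mathsf{ack}}=\Phi_{\mathsf{lab}}\asymp F+\sqrt{KFT},\qquad\Phi_{\mathsf{unl}}\asymp F\sqrt T.$$

At the chosen $\ell$ and $T$, the ratios are of order $\rho^{1/2}$ and $\rho^{1/4}$. ∎

## REFERENCES

[1] O. A. Hanna, M. Karakas, L. F. Yang, and C. Fragouli, "Multi-agent bandit learning through heterogeneous action erasure channels," *AISTATS*, 2024. arXiv:2312.14259.

[2] O. A. Hanna, M. Karakas, L. F. Yang, and C. Fragouli, "Learning for bandits under action erasures," arXiv:2406.18072, 2024.

[3] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Does feedback help in bandits with arm erasures?" arXiv:2504.20894, 2025.

[4] K. S. Reddy, P. N. Karthik, and V. Y. F. Tan, "Best arm identification with arm erasures," *IEEE ISIT*, 2024.

[5] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Best-arm identification with noisy actuation," arXiv:2604.02255, 2026.

[6] J. D. Angrist, G. W. Imbens, and D. B. Rubin, "Identification of causal effects using instrumental variables," *J. Amer. Statist. Assoc.*, 1996.

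[7] N. Kallus, "Instrument-armed bandits," *ALT*, 2018. arXiv:1705.07377.

[8] M. M. Joffe and C. Brensinger, "Weighting in instrumental variables and G-estimation," *Statistics in Medicine*, 2003.

[9] Yu. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, 1997.

[10] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, 2004.

[11] W.-N. Chen and I-H. Wang, "Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity," arXiv:1805.03554, 2018.

[12] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, 2006.

[13] B. Duan, A. Ramdas, and L. Wasserman, "Interactive rank testing by betting," *CLeaR*, 2022.

[14] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.
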